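\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Tr}{{\rm Tr}}

\title{Why are the stationary points of self-supervised learning\\ masked eigendecompositions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The landscape theory of collapse in self-supervised learning (SSL) rests on a theorem of Ziyin, Lubana, Ueda and Tanaka: at a stationary point of the effective loss, a linear model keeps some eigenmodes of one symmetric matrix and discards the rest. How much computation does this require? The known route evaluates the loss in closed form and then solves a cubic matrix equation. We give a proof that does neither. It uses the spectral theorem, one sign flip, and the variance of a squared standard normal variable. It also covers a singular quadratic term and yields the converse. Finally, we show that the theorem's supplementary formula for commuting covariances fails when certain eigenvalues tie, and we determine exactly when it holds.
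\end{abstract}

\section{Introduction}

Representations learned without labels often occupy only part of the available space, an effect known as \emph{dimensional collapse} \citep{jing}. \citet{ziyin} explain it through a quartic effective loss for linear models. Their main result, Theorem~1 of that paper, describes all stationary points of this loss for Gaussian data, and their analysis of rank, normalization and bias builds on it.

The effective loss is the sum of a quadratic form and a variance. The original proof first computes the variance for every weight matrix, and only then looks for the points where the gradient vanishes. Stationarity, however, concerns one point at a time, and we may choose coordinates to suit that point. Our thesis is: \textit{if the coordinates are chosen first, the variance never has to be computed}. Specifically, we show that
\begin{enumerate}
    \item in coordinates where the whitened weight matrix has orthogonal columns, the theorem can be read off the coefficients of a single derivative;
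    \item the same coordinates decide when the mask acts on the eigenvalues of the quadratic term itself, as the second half of the original theorem asserts.
\end{enumerate}

\section{Related Works}

\textbf{Stationary Points of Low-Rank Models.}
Descriptions of stationary points by subsets of eigenvectors go back at least to \citet{baldi}. For probabilistic PCA, \citet[Appendix~A]{tipping} obtain one by inserting a singular value decomposition into the stationarity equation. The objective $\|A+XX^T\|^2$ and its trace-penalty form were analyzed by \citet{liu} and \citet{wen}; \citet[Theorem~2.1]{gao} state the outcome with a zero-one mask. Short treatments of related problems appear in \citet[Appendix~A]{zhang} and \citet[Theorem~28]{trager}. We owe to this literature the idea of showing that the singular vectors of the unknown matrix are eigenvectors of the given one. The rotational freedom inside a repeated eigenspace is also well known; see \citet[Appendix~B.6]{arbel} for a recent instance in SSL.

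\textbf{Symmetry and Gradients.}
It is classical that a reflection symmetry forces a derivative to vanish. \citet{mirror} develops this principle for learning problems, and \citet{lewis} shows that gradients of convex unitarily invariant functions share singular vectors with their argument. Our sign flip is an elementary instance of the principle, applied to just one term of the loss.

The closest work is \citet{ziyin}. Its proof uses a Gaussian fourth-moment formula to turn the variance into a trace, differentiates, multiplies by the inverse of the quadratic term, and argues that two matrices commute. The shortest alternative that we can assemble from the literature keeps the trace formula, whitens it into a symmetric factorization problem, and solves the resulting cubic equation by a singular value decomposition. Table~\ref{tab} compares both with our proof. We claim no novelty for the individual tools. The simplification comes from diagonalizing before differentiating, so that one change of coordinates settles both the probability and the linear algebra.

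\section{A Direct Derivation of the Landscape}

We now state the results; all proofs are in Appendix~\ref{app}. The setting is that of \citet{ziyin}. The data and the independent additive noise are Gaussian with covariances $A_0$ and $C$. Two independent augmented samples $x,\chi\in\mathbb{R}^{d_0}$ therefore satisfy $x-\chi\sim\mathcal{N}(0,2\Sigma)$, where $\Sigma:=A_0+C$. As the original statement requires, $\Sigma$ is invertible. For $W\in\mathbb{R}^{d_1\times d_0}$, the effective loss is
\begin{equation}\label{eq:loss}
    L=-\Tr[WBW^T]+\frac18\V[|W(x-\chi)|^2],
\end{equation}
with the variance taken over both samples. We allow any symmetric $B$ and write
\[
    K:=\Sigma^{-1/2}B\Sigma^{-1/2},\qquad d^*:=\min(d_0,d_1).
\]

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
 & Original & Via factorization & Here\\
\midrule
Whitening and the spectral theorem & yes & yes & yes\\
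Formula for the variance at every $W$ & yes & yes & no\\
Deriving and solving a cubic matrix equation & yes & yes & no\\
Commutation argument & yes & no & no\\
Invertibility of $B$ & yes & no & no\\
\bottomrule
\end{tabular}
\caption{\textbf{What does each proof of Eq.~\eqref{eq:main} use?}}
\label{tab}
\end{table}

\subsection{Stationary Points of a Linear Model}

\begin{theorem}\label{thm:main}
A matrix $W$ is a stationary point of Eq.~\eqref{eq:loss} if and only if
\begin{equation}\label{eq:main}
    W^TW=\frac12\Sigma^{-1/2}UM\Lambda U^T\Sigma^{-1/2}
\end{equation}
for some orthogonal eigendecomposition $K=U\Lambda U^T$ and some diagonal zero-one matrix $M$ such that (1) $M_{ii}=0$ whenever $\Lambda_{ii}<0$, and (2) $M$ has at most $d^*$ ones. Every such pair $(U,M)$ occurs.
\end{theorem}

The ``only if'' direction is the general assertion of \citet[Theorem~1]{ziyin}. When $K$ has a repeated positive eigenvalue, $U$ necessarily depends on $W$. Since $B$ may be singular, our proof applies at the threshold of a collapse, where an eigenvalue of $B$ passes through zero.

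\textbf{Mechanism.} In suitable coordinates, $\frac12|W(x-\chi)|^2=\sum_kh_kg_k^2$ with independent standard normal $g_k$. This sum is even in each $g_k$, so mixing two modes does not change its variance to first order. At a stationary point, the quadratic term must then be insensitive to mixing too, which makes every active mode an eigenvector of $K$. The identity $\V[g_k^2]=2$ fixes its size.

\subsection{Stationary Points with Commuting Covariances}

In every loss considered by \citet{ziyin}, $B$ is a linear combination of $A_0$, $C$ and $I$. Thus $A_0C=CA_0$ implies $B\Sigma=\Sigma B$, which is all we use. Let $e_i$ be a common orthonormal eigenbasis, with $Be_i=b_ie_i$ and $\Sigma e_i=s_ie_i$. The second half of the original theorem asserts that all stationary points obey
\begin{equation}\label{eq:comm}
    W^TW=\frac12\Sigma^{-1}B_M\Sigma^{-1},\qquad B_M:=\sum_iM_{ii}b_ie_ie_i^T.
\end{equation}
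If $B_M$ were defined as $\Sigma^{1/2}UM\Lambda U^T\Sigma^{1/2}$, this would be Eq.~\eqref{eq:main} rewritten and would always hold. With the mask on the eigenvalues of $B$, as in the original wording, it needs a correction.

\textbf{A Counterexample.} Take $d_1=1$ and $B=A_0=C={\rm diag}(1,2)$, an instance of the InfoNCE landscape. Then $L=-q+4q^2$ with $q=w_1^2+2w_2^2$, so $W=(1,1)/\sqrt{24}$ is a global minimum. Here $W^TW$ is not diagonal, although $\Sigma^{-1}B_M\Sigma^{-1}$ is diagonal for every mask.

The cause is a tie between the ratios $b_i/s_i$. The next two results show that there is no other obstruction.

\begin{theorem}\label{thm:comm}
Let $B\Sigma=\Sigma B$. If
\begin{equation}\label{eq:tie}
    b_i/s_i=b_j/s_j>0\quad\Longrightarrow\quad s_i=s_j,
\end{equation}
then every stationary point satisfies Eq.~\eqref{eq:comm} for some common eigenbasis and some mask with at most $d^*$ ones that vanishes wherever $b_i<0$. Without condition~\eqref{eq:tie}, every stationary point is carried to one of this form by an invertible linear map that preserves $L$.
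\end{theorem}

\begin{proposition}\label{prop:sharp}
If $B\Sigma=\Sigma B$ and condition~\eqref{eq:tie} fails, some stationary point violates Eq.~\eqref{eq:comm} for every eigenbasis of $B$ and every mask.
\end{proposition}

The map in Theorem~\ref{thm:comm} multiplies $W$ by an invertible matrix. Eq.~\eqref{eq:comm} therefore always gives the correct ranks and loss values of the stationary points. A tie affects only their orientation.

\section{Implications}

Has the formula for the variance really been removed, or only disguised? One test is to apply the argument where no such formula is available.

\begin{proposition}\label{prop:general}
Suppose only that the law of $\Sigma^{-1/2}(x-\chi)$ is invariant under orthogonal maps. Let $L=-\Tr[WBW^T]+\Phi(W)$, where $\Phi$ is differentiable and depends only on the law of $|W(x-\chi)|^2$. Then every stationary point satisfies $W^TW=\Sigma^{-1/2}UDU^T\Sigma^{-1/2}$, where $D$ is diagonal and $U$ is an orthonormal eigenbasis of $K$.
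\end{proposition}

The learned directions are thus a consequence of symmetry. The Gaussian law and the quartic form of the loss serve only to determine $D=M\Lambda/2$.

\section{Conclusion}

We have derived the stationary points of the effective SSL landscape from one derivative, taken in coordinates adapted to the point in question. The argument gives the converse, allows a singular $B$, and leads to the exact range of validity of the commuting formula.

The scope of the result is limited in two ways. The route through matrix factorization is already fairly short, and our saving over it consists of the two steps marked in Table~\ref{tab}. Also, like the original theorem, Theorem~\ref{thm:main} concerns the effective loss of a linear model and does not say which stationary point training will reach.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

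\textit{Proof}. Given a point $W$, choose an orthogonal matrix $U=(u_1,\dots,u_{d_0})$ with
\begin{equation}\label{eq:spec}
    \Sigma^{1/2}W^TW\Sigma^{1/2}=\sum_ih_iu_iu_i^T.
\end{equation}
Hold $U$ fixed and use the columns $v_i$ of $W\Sigma^{1/2}U$ as linear coordinates on the space of weights. At the given point they are orthogonal, with $|v_i|^2=h_i$. Put $\tilde K:=U^TKU$ and write $x-\chi=\sqrt2\,\Sigma^{1/2}Ug$, so that $g\sim\mathcal{N}(0,I)$. Substitution into Eq.~\eqref{eq:loss} gives, for all weights,
\begin{equation}\label{eq:coords}
    L=-\sum_{i,j}\tilde K_{ij}\,v_i^Tv_j+\frac12\V[Q],\qquad Q:=\Big|\sum_ig_iv_i\Big|^2.
\end{equation}
Since $Q$ is a polynomial in the $v_i$ with square-integrable coefficients, the derivative of $\frac12\V[Q]$ is $\Cov[Q,\partial Q]$. Hence
\begin{equation}\label{eq:grad}
    \frac{\partial L}{\partial v_j}=2\sum_i\big(\Cov[Q,g_ig_j]-\tilde K_{ij}\big)v_i.
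\end{equation}
At the given point, $Q=\sum_kh_kg_k^2$. For $i\neq j$ the covariance is zero, because $g_j\mapsto-g_j$ preserves $Q$ and negates $g_ig_j$. For $i=j$ it is $h_i\V[g_i^2]=2h_i$, by independence. The nonzero $v_i$ are linearly independent, so Eq.~\eqref{eq:grad} vanishes exactly when $\tilde K_{ij}=2h_i\delta_{ij}$ for all $i$ with $h_i>0$. As $j$ is arbitrary,
\begin{equation}\label{eq:crit}
    W\text{ is stationary}\quad\Longleftrightarrow\quad Ku_i=2h_iu_i\ \text{ whenever }h_i>0.
\end{equation}

If $W$ is stationary, keep the $u_i$ with $h_i>0$, complete them to an orthonormal eigenbasis of $K$, and let $M$ mark the kept vectors. They have positive eigenvalues $2h_i$, their number is ${\rm rank}(W)\le d^*$, and Eq.~\eqref{eq:spec} becomes Eq.~\eqref{eq:main}.

Conversely, Eq.~\eqref{eq:main} is Eq.~\eqref{eq:spec} with $h_i=M_{ii}\Lambda_{ii}/2$, so it implies stationarity by Eq.~\eqref{eq:crit}. Under conditions (1) and (2), $\mathbb{R}^{d_1}$ contains orthogonal vectors $v_i$ with these squared lengths, so every pair $(U,M)$ occurs. $\square$

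\subsection{Proof of Theorem~\ref{thm:comm}}

\textit{Proof}. Write the stationary point as in Eq.~\eqref{eq:main}. Since $Ke_i=(b_i/s_i)e_i$, we can order the common eigenbasis $E=(e_1,\dots,e_{d_0})$ so that $E^TKE=\Lambda$. If Eq.~\eqref{eq:main} holds with $E$ in place of $U$, then
\[
    W^TW=\frac12\sum_iM_{ii}\frac{b_i}{s_i^2}e_ie_i^T,
\]
which is Eq.~\eqref{eq:comm}. The conditions on $M$ carry over because $b_i$ and $\Lambda_{ii}$ have the same sign.

Under condition~\eqref{eq:tie}, both $\Sigma$ and $B$ are scalar on each eigenspace of $K$ with positive eigenvalue. We may then take $e_i=u_i$ whenever $\Lambda_{ii}>0$, and no other column contributes to Eq.~\eqref{eq:main}.

In general, apply $W\mapsto W\Sigma^{1/2}UE^T\Sigma^{-1/2}$, which replaces $U$ by $E$ in Eq.~\eqref{eq:main}. The coordinates $v_i$ of the image with respect to $E$ are those of $W$ with respect to $U$. Both bases give $\tilde K=\Lambda$, so the map preserves $L$ by Eq.~\eqref{eq:coords}. $\square$

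\subsection{Proof of Proposition~\ref{prop:sharp}}

\textit{Proof}. Suppose $b_1/s_1=b_2/s_2=\lambda>0$ and $s_1\ne s_2$, so that $b_1\ne b_2$. For every $\theta$, the unit vector $u=e_1\cos\theta+e_2\sin\theta$ satisfies $Ku=\lambda u$. By Theorem~\ref{thm:main}, a matrix $W$ whose only nonzero row is $\sqrt{\lambda/2}\,u^T\Sigma^{-1/2}$ is stationary. Eq.~\eqref{eq:comm} would force $B_M=\lambda\Sigma^{1/2}uu^T\Sigma^{1/2}$, whose nonzero eigenvalue is
\[
    \lambda u^T\Sigma u=b_1\cos^2\theta+b_2\sin^2\theta.
\]
These values fill an interval, so for some $\theta$ this is not an eigenvalue of $B$, and hence not of any $B_M$. $\square$

\subsection{Proof of Proposition~\ref{prop:general}}

\textit{Proof}. Use the coordinates of Appendix~\ref{app:main} at a stationary point. For $i\ne j$, replacing $v_j$ by $v_j+tv_i$ turns $Q$ into
\[
    Q_t=h_i(g_i+tg_j)^2+\sum_{k\ne i}h_kg_k^2.
\]
Flipping $g_j$ shows that $Q_t$ and $Q_{-t}$ have the same law, so $\Phi$ is even in $t$. The derivative of $L$ at $t=0$ is therefore $-2h_i\tilde K_{ij}$, and it must vanish. Thus every $u_i$ with $h_i>0$ is an eigenvector of $K$. Completing these vectors to an eigenbasis in Eq.~\eqref{eq:spec} gives the claim. $\square$

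\end{document}
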